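\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\cz{\mathbb{C}}
\def\rz{\mathbb{R}}
\def\qz{\mathbb{Q}}
\def\im{\mathrm{i}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Worst-case multivariate exponential analysis\\ from $(d+1)n+1$ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuyt and Lee recover a $d$-variate sum of $n$ exponentials from $(d+1)n$
samples if its frequencies do not collide on the first sampling line. In
the other cases their method takes $O(dn^2)$ samples and succeeds with high
probability. We prove deterministic guarantees, for exact samples at
adaptively chosen real points and a known upper bound $n$ on the number of
terms. If the frequencies obey a known bound and the coefficients of
colliding terms do not add up to zero, then $(d+1)n$ samples suffice,
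whatever the collisions. With no assumption on frequencies or coefficients,
the optimal number of samples is exactly $(d+1)n+1$. Under the Nyquist
condition alone, a finite algorithm uses at most that many. Under the same
condition, $13(d+1)n$ samples suffice for recovery in a number of exact
operations that is polynomial in $n$ for fixed $d$. This last method uses a
list of auxiliary constants, and almost every list works for all sums at once.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 42A15, 41A30, 65D05.
\end{abstract}

\section{Introduction}

Multivariate exponential analysis asks for the coefficients
$\alpha_j\in\cz\setminus\{0\}$ and the distinct frequencies $\phi_j\in\cz^d$
of a sum
\begin{equation}
f(x)=\sum_{j=1}^m\alpha_j\exp\langle\phi_j,x\rangle,\qquad
\langle\phi_j,x\rangle=\sum_{i=1}^d\phi_{ji}x_i,\qquad 0\le m\le n,
\label{sum}
\end{equation}
given the bound $n\ge1$ and finitely many exact values of $f$ on $\rz^d$.
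The sum has at most
$$D:=(d+1)n$$
complex parameters. It is usual to impose the Nyquist condition, which after
a scaling of the variables says that the frequencies lie in
$$S:=\{\phi\in\cz^d: |\Im\phi_i|<\pi,\ i=1,\ldots,d\}.$$
For $d=1$, Prony's method then recovers every such sum from $D=2n$
equidistant samples. We ask how many samples are needed to recover every sum
when $d>1$, if each point may depend on the values seen before.

Cuyt and Lee \cite{CL} reach the count $D$ under a hypothesis on $f$. They
take $2n$ samples on a line with direction $\Delta$, and $n$ samples on each
of $d-1$ parallel lines. This works if there are $n$ distinct projections
$\langle\phi_j,\Delta\rangle$. A random $\Delta$ is almost surely suitable
for a given $n$-term sum, but for $d,n\ge2$ every $\Delta$ fails for some sum.
Projections may \emph{collide}, and the coefficients of colliding terms may
\emph{cancel}, which hides these terms altogether. For such cases \cite{CL}
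gives a procedure with $O(dn^2)$ samples, whose rank decisions are correct
with high probability. Earlier methods based on lines \cite{PW,PT,DI} need
conditions on the coefficients or the frequencies, or a number of lines that
grows with $n$.

Algebraic methods apply to all sums, at the price of more samples. A full
grid of $O(n^d)$ points is used in \cite{KPRO}. Sauer \cite{Sa} showed that
hyperbolic crosses are universal interpolation sets. Diederichs,
Kolountzakis and Papageorgiou \cite{DKP} reconstruct every sum with purely
imaginary frequencies, modulo $2\pi\im$, from $O(n\log^{d-1}n)$ fixed
integer points.

Dimension counts give linear bounds, but no reconstruction method. By a
theorem of Sontag \cite{So}, recently extended in \cite{APSS}, $2r+1$ generic
experiments distinguish all members of an analytic family with $r$ real
parameters. Here $r=2D$. About half as many experiments identify one member
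that is fixed in advance \cite{APSS,GGU}. Some such loss is unavoidable when
the points are fixed. Indeed, if $M$ fixed points $x^{(k)}$ determine all sums
\eqref{sum} with frequencies in a ball, then
$\phi\mapsto(\exp\langle\phi,x^{(k)}\rangle)_k$ sends any $2n$ distinct points
of the ball to independent vectors. By \cite[Theorem 5.2]{BCLZ} this forces
$M>d(p-1)$ for every odd prime $p\le2n$, so $M\ge(2-o(1))dn$ as $n\to\infty$.

We show that adaptive sampling removes this loss, and that collisions alone
cost nothing. Our results are the following.
\begin{itemize}
\item If the frequencies obey a known bound and no cancellation occurs, for
instance if all $\alpha_j$ are positive, then $dn+m\le D$ samples suffice,
with arbitrary collisions (Theorem~\ref{thm:coll}).
\item Every sum \eqref{sum} is determined by $D+1$ adaptive samples. For
frequencies in $S$ this is achieved by a finite algorithm, which needs only
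$D$ samples in the collision-free case of \cite{CL} (Theorem~\ref{thm:all}).
For frequencies in all of $\cz^d$, no sum with $n$ terms is determined by $D$
samples (Theorem~\ref{thm:low}).
\item Every sum with frequencies in $S$ is recovered from $13D$ samples by
univariate Prony steps and linear systems, in polynomial time for fixed $d$
and in exact arithmetic. The method depends on a list of constants, and
almost every list works for all sums simultaneously
(Theorem~\ref{thm:poly}).
\end{itemize}
To our knowledge, the last is the first polynomial-time method with a linear
number of samples that is correct for every sum. The algorithms behind the
first two results rely on quantifier elimination and are not claimed to be
efficient. Our sample points are not confined to a fixed grid, and we do not
consider noise.

Section 2 contains the univariate facts and the lower bounds. Section 3 treats
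collisions without cancellation, and Section 4 the general case. The
polynomial-time method is the subject of Section 5. Examples follow in
Section 6.

\section{Counting samples}

We call a univariate sum \emph{band-limited} if its exponents $\lambda$
satisfy $|\Im\lambda|<\pi$. Its nodes $e^\lambda$ are then distinct. By the
Vandermonde determinant, a nonzero band-limited sum with at most $k$ terms
cannot vanish at $k$ consecutive integers. Hence at most one band-limited sum
with at most $k$ terms takes prescribed values at $0,\ldots,2k-1$. Prony's
method decides whether it exists and computes it.

Suppose that $G$ is band-limited with $\nu\le n$ terms, where $\nu$ is
unknown. For $k=0,1,\ldots$ we test whether $G(0),\ldots,G(n+k-1)$ are fitted
by a band-limited sum with at most $k$ terms. Such a fit differs from $G$ by a
sum with at most $n+k$ terms, so it equals $G$. The first success is therefore
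at $k=\nu$, and
\begin{equation}
G\text{ is recovered from } n+\nu \text{ samples}. \label{line}
\end{equation}

For an open set $\Omega\subseteq\cz^d$, let $P_m(\Omega)$ be the open subset
of $\cz^{(d+1)m}$ that consists of the parameter vectors
$p=(\alpha_j,\phi_j)_{j=1}^m$ with $\alpha_j\ne0$ and distinct
$\phi_j\in\Omega$. We write $f_p$ for the corresponding sum. Distinct
exponentials are linearly independent on $\rz^d$, so a sum has exactly $m!$
parameter vectors. The facts on analytic sets used below can be found in
\cite{Ch}.

Now fix $p\in P_n(\Omega)$ and points $x^{(1)},\ldots,x^{(M)}\in\rz^d$, and
consider the holomorphic map
$$F:P_n(\Omega)\to\cz^M,\qquad F(p')=\bigl(f_{p'}(x^{(k)})\bigr)_{k=1}^M .$$
If $p$ is not isolated in its fibre, then sums other than $f_p$, with
parameters arbitrarily close to $p$, have the same samples. This always
happens when $M<D$, since the fibre has dimension at least $D-M$ at $p$.

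Suppose next that $\Omega=\cz^d$, that $M=D$ and that $p$ is isolated in its
fibre. Then $F$ is open at $p$, so $F(U)$ is a neighbourhood of $F(p)$ for a
bounded neighbourhood $U$ of $p$. By Dirichlet's theorem on simultaneous
approximation, there is a sequence of integers $q\to\infty$ along which
$\exp(2\pi\im qx^{(k)}_1)\to1$ for all $k$. For large $q$ in this sequence we
thus find $p'\in U$ with
$$f_{p'}(x^{(k)})=\exp(-2\pi\im qx^{(k)}_1)\,f_p(x^{(k)}),\qquad k=1,\ldots,D.$$
The $n$-term sum $\exp(2\pi\im qx_1)f_{p'}(x)$ has the same samples as $f_p$.
It differs from $f_p$ for large $q$, because its frequencies tend to infinity.

An adaptive method behaves identically on two sums that agree at the points it
selects for one of them. The following bounds therefore hold for all adaptive
methods.

\begin{theorem}\label{thm:low}
Let $f$ have exactly $n$ terms and frequencies in an open set $\Omega$.
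No set of fewer than $(d+1)n$ points of $\rz^d$ determines $f$ among the
$n$-term sums with frequencies in $\Omega$. If $\Omega=\cz^d$, then no set of
$(d+1)n$ points does.
\end{theorem}

\section{Resolving collisions}

In this section we assume a known bound on the frequencies, scaled so that
$|\phi_{ji}|\le1$. A \emph{pile at level $i$} is a maximal set of terms whose
frequencies agree in the first $i$ coordinates. Let $\nu_i$ be the number of
these piles, so that $\nu_1\le\cdots\le\nu_d=m$. We call $f$
\emph{cancellation-free} if the coefficients in each pile, at each level, have
a nonzero sum. This holds for instance if all $\alpha_j$ lie in an open
half-plane bounded by a line through $0$. For cancellation-free $f$ the
restriction
$$f_i(x_1,\ldots,x_i):=f(x_1,\ldots,x_i,0,\ldots,0)$$
has exactly $\nu_i$ terms.

We recover $f_1,\ldots,f_d$ in turn, on lines through the origin with
directions
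$$\Delta_1=e_1,\qquad \Delta_i=\Delta_{i-1}+\epsilon_ie_i,\qquad
0<\epsilon_i\le1/d,$$
where the $e_i$ are the unit vectors. Each line is a slight tilt of the one
before. The nodes on the new line then cluster around the old nodes, and the
coefficient sum of every cluster is already known. We show that these sums can
replace the same number of samples.

By \eqref{line}, $n+\nu_1$ samples at multiples of $\Delta_1$ give $f_1$. If
$\nu_1=0$ then $f=0$ and we are done. Otherwise let $2\le i\le d$, put
$\mu=\nu_{i-1}$, and suppose that we know
$$f_{i-1}(x)=\sum_{j=1}^\mu A_j\exp\langle a_j,x\rangle,\qquad a_j\in\cz^{i-1},$$
and that the nodes $u_j=\exp\langle a_j,\Delta_{i-1}\rangle$ are distinct. The
latter is true for $i=2$. Since $\|\Delta_{i-1}\|_1\le2$, we have
$e^{-2}\le|u_j|\le e^2$. Let $\gamma$ be the smallest of $1$ and the distances
$|u_j-u_k|$, $j\ne k$, and choose
\begin{equation}
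0<\epsilon=\epsilon_i\le\frac1d\left(\frac{\gamma}{500}\right)^{4n^2}.
\label{eps}
\end{equation}
A sequence $H(s)$, $s\ge0$, is called \emph{admissible of order}
$k=k_1+\cdots+k_\mu$ if
$$H(s)=\sum_{j=1}^\mu u_j^s\sum_{l=1}^{k_j}c_{jl}w_{jl}^s,\qquad
|w_{jl}-1|\le2\epsilon,\qquad \sum_{l=1}^{k_j}c_{jl}=A_j .$$
Note that $k_j\ge1$, because $A_j\ne0$.

As $f$ is cancellation-free, every frequency of $f_i$ has the form $(a_j,b)$
with $|b|\le1$. Hence $G(s):=f(s\Delta_i)$ is admissible of order $\nu_i$,
with $w=e^{\epsilon b}$. Each of its nodes $u_je^{\epsilon b}$ lies within
$2e^2\epsilon<\gamma/2$ of $u_j$, and so it determines first $j$ and then $b$.
Consequently $G$ has $\nu_i$ distinct nodes, as the next step requires, and
$G$ determines $f_i$.

\begin{lemma}\label{lem:adm}
Two admissible sequences of orders $k,k'\le n$ that agree at
$s=1,\ldots,k+k'-\mu$ are equal.
\end{lemma}

\begin{proof}
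Put $m_j=k_j+k_j'\ge2$ and $M=k+k'-\mu=\sum_j(m_j-1)\le2n-1$. The difference
of the sequences is $\sum_ju_j^sg_j(s)$, where $g_j(0)=0$ and $g_j(s)$ is a
linear combination of $w_{j1}^s,\ldots,w_{jm_j}^s$. The $w_{jl}$ need not be
distinct.

Let $h_q$ be the complete homogeneous symmetric polynomial of degree $q$, with
$h_q=0$ for $q<0$. The divided difference of $z^s$ at $r+1$ points is
$h_{s-r}$ evaluated at these points. Newton's interpolation formula gives
$$w_{jl}^s=\sum_{r=0}^{m_j-1}h_{s-r}(w_{j1},\ldots,w_{j,r+1})
\prod_{t=1}^r(w_{jl}-w_{jt}).$$
Thus $g_j(s)=\sum_r\beta_{jr}h_{s-r}(w_{j1},\ldots,w_{j,r+1})$ with
$\beta_{jr}$ independent of $s$, and $\beta_{j0}=g_j(0)=0$. It suffices to
show that the $M\times M$ matrix with entries
\begin{equation}
u_j^s\,h_{s-r}(w_{j1},\ldots,w_{j,r+1}) \label{matrix}
\end{equation}
is regular. Its rows are indexed by $s=1,\ldots,M$, and its columns by the
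pairs $(j,r)$ with $1\le r<m_j$.

Write $w_{jl}=1+2\epsilon v_{jl}$ with $|v_{jl}|\le1$. Let $R(t)$ be the
determinant obtained when each $w_{jl}$ is replaced by $1+tv_{jl}$. At $t=0$
the entries are
$$u_j^s\binom sr=s\cdot\frac{u_j^r}{r}\cdot\binom{s-1}{r-1}u_j^{s-r}.$$
The factors $\binom{s-1}{r-1}u_j^{s-r}$ form a confluent Vandermonde matrix.
Therefore
$$|R(0)|=\frac{M!}{\prod_j(m_j-1)!}\prod_j|u_j|^{m_j(m_j-1)/2}
\prod_{j<l}|u_j-u_l|^{(m_j-1)(m_l-1)}\ge\left(\frac{\gamma}{e^2}\right)^{M^2}.$$
For complex $|t|\le1$ every entry has modulus at most
$e^{2s}\binom sr2^{s-r}\le(4e^2)^M$. Hence
$|R(t)|\le M!\,(4e^2)^{M^2}\le(8e^2)^{M^2}$, and the Schwarz lemma yields
$$|R(2\epsilon)-R(0)|\le4\epsilon\,(8e^2)^{M^2}.$$
This is less than $|R(0)|$ by \eqref{eps}, since $8e^4<500$ and $M^2<4n^2$.
So $R(2\epsilon)\ne0$.
\end{proof}

For $k=\mu,\mu+1,\ldots$ we now test whether the samples
$G(1),\ldots,G(n+k-\mu)$ are fitted by an admissible sequence of order $k$.
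For each choice of the $k_j$ this is a system of polynomial equations and
inequalities. It can be decided and solved by real quantifier elimination
\cite{BPR}. Since $\nu_i\le n$, Lemma~\ref{lem:adm} shows that a fit of order
$k\le n$ equals $G$. As $G$ has $\nu_i$ distinct nodes, the first success is at
$k=\nu_i$. Step $i$ thus costs $n+\nu_i-\nu_{i-1}$ samples, and the total is
$$n+\nu_1+\sum_{i=2}^d(n+\nu_i-\nu_{i-1})=dn+m.$$

\begin{theorem}\label{thm:coll}
Given $n$, a deterministic algorithm recovers every cancellation-free sum with
$m\le n$ terms and $|\phi_{ji}|\le1$ from at most $dn+m\le(d+1)n$ samples. The
samples are equidistant on each of $d$ adaptively chosen lines through the
origin.
\end{theorem}

The count $(d+1)n$ is optimal for this class. Take a sum with $n$ terms,
distinct $\phi_{j1}$ and $|\phi_{ji}|<1$. All sums with nearby parameters
belong to the class, and by Section 2 fewer samples do not distinguish the
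given sum from all of them.

\section{Allowing cancellations}

We now drop both assumptions of Section 3 and pay one more sample. The
argument is a dimension count in the spirit of \cite{So}. Because each point
is chosen after the previous values are known, it is enough to follow the sums
that fit the data, and not all pairs of sums.

Let $\Omega$ be $S$ or $\cz^d$. The \emph{candidates} are the parameter
vectors in the disjoint union of $P_0(\Omega),\ldots,P_n(\Omega)$ that fit the
samples taken so far. They form a nonempty analytic set $C$, of dimension
$\rho\le D$. If $\rho\ge1$, we call $x\in\rz^d$ \emph{good} when
$$\dim\{p\in C:f_p(x)=y\}<\rho\qquad\text{for every } y\in\cz.$$
If $\rho=0$, we call $x$ good when different sums $f_p$, $p\in C$, take
different values at $x$.

\begin{lemma}\label{lem:good}
Almost every $x\in\rz^d$ is good. If $\Omega=S$ and all earlier sample points
are rational, then a good rational point exists and can be found by a finite
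computation.
\end{lemma}

\begin{proof}
The set $C$ has countably many irreducible components. Suppose $\rho\ge1$.
Each component of dimension $\rho$ is infinite, so we can choose in it a pair
$p,p'$ with $f_p\ne f_{p'}$. If $f_p(x)\ne f_{p'}(x)$ for all chosen pairs,
then the value at $x$ is a nonconstant holomorphic function on each of these
components. Its fibres have smaller dimension, and $x$ is good. If $\rho=0$,
we take instead all pairs in the countable set $C$ with $f_p\ne f_{p'}$. In
both cases the points that are not good lie in the zero sets of countably many
nonzero real analytic functions. Each such zero set is closed, nowhere dense
and of measure zero.

Now let $\Omega=S$, and let $Q$ be a common denominator of the sample points.
The substitution $z_{ji}=\exp(\phi_{ji}/Q)$ maps $S$ biholomorphically onto a
product of sectors $|\arg z|<\pi/Q$, and it turns the samples into Laurent
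polynomials. So $C$ becomes semialgebraic, and it is a finite union of
connected real analytic submanifolds \cite{BCR}. By Baire's theorem each of
these has an open piece in one irreducible component of $C$. By the identity
theorem it lies entirely in that component. Hence $C$ has finitely many
components, only finitely many zero sets have to be avoided, and a good
rational point exists.

To test a rational $x$, we include its denominators in $Q$. The real dimension
of a semialgebraic set, which here is twice the complex dimension, is
first-order definable. So is the statement that two parameter vectors differ
by a permutation of the terms. That $x$ is good is therefore a first-order
statement about the real and imaginary parts of the data, and quantifier
elimination decides it \cite{BPR}. We enumerate $\qz^d$ until a good point
appears.
\end{proof}

After at most $D$ samples at good points we have $\rho=0$. After one more, all
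candidates describe $f$. For $\Omega=S$, quantifier elimination then produces
the $\alpha_j$ and $z_{ji}$, and logarithms give the $\phi_{ji}$.

For $\Omega=S$ we can also begin as in \cite{CL}, at no extra cost. Take any
rational $\Delta\ne0$ with $\|\Delta\|_1\le1$. By \eqref{line}, $n+\nu$ samples
give the restriction $t\mapsto f(t\Delta)$, where $\nu$ is its number of terms.
If $\nu=n$, complete $\Delta$ to a basis by $d-1$ unit vectors $e_i$. The
samples at $s\Delta+e_i$, $0\le s<n$, give the numbers
$\alpha_j\exp(\phi_{ji})$ through a Vandermonde system. These are the
identification shifts of \cite{CL}, and $f$ is found with $D$ samples in all.

If $\nu<n$, consider the candidates with $m'$ terms that fall in a prescribed
way into $\kappa$ groups of equal projection on $\Delta$. The coefficient sums
of all groups are known, and $\kappa-\nu$ of them are zero. The projections of
the other $\nu$ groups are known as well. There remain $m'-\kappa$ free
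coefficients, $\kappa-\nu$ free projections, and $(d-1)m'$ further frequency
coordinates. This makes $dm'-\nu$ parameters. Since there are finitely many
such patterns, $\rho\le dn-\nu$. Continuing with good points, we use at most
$(n+\nu)+(dn-\nu)+1=D+1$ samples.

\begin{theorem}\label{thm:all}
Given $n$, a deterministic adaptive sampling rule determines every sum
\eqref{sum}, with arbitrary frequencies in $\cz^d$, from at most $(d+1)n+1$
samples. By Theorem~\ref{thm:low} this number is optimal.

For frequencies in $S$, at most $(d+1)n+1$ rational sample points suffice, and
both the points and $f$ are found by a finite algorithm in exact arithmetic.
This algorithm uses $(d+1)n$ samples if $f$ has $n$ distinct projections on its
first direction.
\end{theorem}

\section{Peeling in polynomial time}

We keep only the assumption that the frequencies lie in $S$. We count as one
operation an exact arithmetic operation or comparison, an evaluation of
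$\exp$ or $\log$, and the computation of the roots of a univariate polynomial.

The method maintains an approximation $h$ and samples the residual $g=f-h$ on
one line after another. Three ideas are borrowed. Candidate frequencies are
obtained from earlier projections and separated by a new direction, as in
\cite{PW,DI}. Prony's method is terminated early, as in \cite{KL}. Terms that
have been found are subtracted, as in sparse Fourier transforms \cite{HIKP}.
Early termination is wrong for some $f$, and then spurious terms may enter
$h$. The main point is that no $f$ can cause more than $D$ accidental
agreements during the whole run.

Fix a \emph{seed} $\xi_1,\xi_2,\ldots\in(0,1)$, whose entries are consumed in
order. We use the directions
$$\Delta(t)=\frac{(1,t,\ldots,t^{d-1})}{1+t+\cdots+t^{d-1}},\qquad t=1,2,\ldots$$
Those for any $d$ different values of $t$ are linearly independent, and
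$|\Im\langle\phi,\Delta(t)\rangle|<\pi$ for $\phi\in S$. The method records
equations $\langle\psi,\Delta\rangle=\lambda$ in an unknown $\psi$. Let
$\Lambda$ be the finite set of all $\psi\in S$ that satisfy $d$ recorded
equations from $d$ different rounds. Initially $h=0$ and $\Lambda=\emptyset$.
A round consists of the following steps.
\begin{enumerate}
\item Form a point $x$ from the next $d$ seed entries and sample $g(x)$. If
$g(x)=0$, the round is \emph{empty} and ends here. After the $(D+1)$-th empty
round of the run, stop and return $h$.
\item Take $\Delta=\Delta(t)$ for the least unused $t$ such that
$\psi\mapsto\langle\psi,\Delta\rangle$ is injective on $\Lambda$. Each pair of
points of $\Lambda$ excludes at most $d-1$ values of $t$.
\item Put $G(s)=g(x+s\Delta)$. For $k=1,2,\ldots$ extend the samples of $G$ to
$s=0,\ldots,2k-1$ and to $s=\tau_1,\ldots,\tau_k$, where $\tau_k$ is the next
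seed entry. Stop as soon as these $3k$ values are fitted by a band-limited sum
$H$ with at most $k$ terms. We call the final $k$ the \emph{order} of the round.
\item For each term $Ae^{\lambda s}$ of $H$ such that
$\lambda=\langle\psi,\Delta\rangle$ for some $\psi\in\Lambda$, add the function
$y\mapsto A\exp\langle\psi,y-x\rangle$ to $h$.
\item For each exponent $\lambda$ of $H$, record the equation
$\langle\psi,\Delta\rangle=\lambda$. Then update $\Lambda$.
\end{enumerate}
The frequencies of $h$ always lie in $\Lambda\subset S$. So $G$ is
band-limited, and step 3 ends at the latest when $k$ is the number of terms of
$G$. A nonempty round is \emph{true} if $H=G$, and \emph{false} otherwise. In a
true round $H$ has exactly $k$ terms. A round of order $k$ costs $3k$ samples,
and an empty round costs one.

To bound the errors we use exponential algebraic closure. An
\emph{E-derivation} is an additive map $\partial:\cz\to\cz$ that satisfies the
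Leibniz rule and $\partial e^z=e^z\partial z$. For finite $B\subset\cz$, let
$\cl(B)$ be the set of numbers annihilated by every E-derivation that vanishes
on $B$. It is a field that contains $\qz\cup B$ and is closed under $\exp$. We
need two results, due to Wilkie in the complex case and proved for all
exponential fields by Kirby \cite[Theorem 1.1]{Ki}. First, $\cl$ is a
pregeometry, so finite sets have a rank with the usual properties. Second,
$\cl(B)$ consists of the coordinates of the nonsingular solutions of square
systems of equations built from $\mathbb Z\cup B$ by ring operations and
$\exp$. In particular $\cl(B)$ is countable.

Call the seed \emph{independent} if $\xi_l\notin\cl(\xi_1,\ldots,\xi_{l-1})$
for all $l$. This property does not involve $f$, and almost every seed has it.
Indeed, by the second result the tuples $(\xi_1,\ldots,\xi_l)$ that violate the
$l$-th condition form a countable union of projections of locally closed sets,
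hence a Borel set. Its sections in $\xi_l$ are countable, and Fubini's theorem
applies. From now on the seed is independent.

\begin{lemma}\label{lem:cl}
Let $K=\cl(B)$.
\begin{enumerate}
\item[(a)] If a nonzero univariate sum $G$ has its parameters in $K$ and
$G(\tau)=0$, then $\tau\in K$.
\item[(b)] If a band-limited sum $H$ has $k$ terms and
$H(0),\ldots,H(2k-1)\in K$, then its parameters lie in $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\partial$ be an E-derivation that vanishes on $B$, and hence on $K$. In
(a) we have $\partial(G^{(r)}(\tau))=G^{(r+1)}(\tau)\,\partial\tau$ for all
$r\ge0$. If $\partial\tau\ne0$, then all derivatives of $G$ vanish at $\tau$,
which is impossible. In (b), write $H(s)=\sum_lA_le^{\lambda_ls}$. Then
$$\sum_{l=1}^k(\partial A_l+sA_l\,\partial\lambda_l)\,e^{\lambda_ls}=0,
\qquad s=0,\ldots,2k-1.$$
This is a regular confluent Vandermonde system, so
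$\partial A_l=\partial\lambda_l=0$.
\end{proof}

\begin{lemma}\label{lem:budget}
Let $W$ be the sum of the orders of the false rounds, and let $Z$ be the number
of empty rounds with $g\ne0$. Then $W+Z\le D$ at all times.
\end{lemma}

\begin{proof}
Let $p$ be the list of the at most $D$ parameters of $f$, and put
$K_l=\cl(p,\xi_1,\ldots,\xi_l)$. Call $\xi_l$ \emph{exceptional} if
$\xi_l\in K_{l-1}$. If $E$ of the first $L$ entries are exceptional, then the
rank of $\{p,\xi_1,\ldots,\xi_L\}$ is at most $D+L-E$. It is at least $L$ by
independence. So at most $D$ entries are exceptional.

We claim that if $l$ entries have been consumed before a round, then the
parameters of $h$ and the recorded numbers $\lambda$ lie in $K_l$. Assume this
for the current round. As the directions are rational, the points of $\Lambda$
have their coordinates in $K_l$. The parameters of $G$ lie in $K_{l+d}$, and by
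Lemma~\ref{lem:cl}(b) so do those of $H$. Steps 4 and 5 therefore preserve the
claim.

In a false round of order $k$, the nonzero sum $G-H$ has its parameters in
$K_{l+d}$ and vanishes at $\tau_1,\ldots,\tau_k$. By Lemma~\ref{lem:cl}(a),
these $k$ entries are exceptional.

In an empty round with $g\ne0$, let $i\ge1$ be the least index such that
$g(x_1,\ldots,x_i,\cdot)$ vanishes identically on $\rz^{d-i}$. By continuity
there is a $q\in\qz^{d-i}$ for which $s\mapsto g(x_1,\ldots,x_{i-1},s,q)$ is a
nonzero sum. It has its parameters in $K_{l+i-1}$ and vanishes at
$x_i=\xi_{l+i}$. So this entry is exceptional. Different rounds use different
entries, and the lemma follows.
\end{proof}

It remains to bound the cost of the true rounds. Consider a term
$Ae^{\lambda s}$ of $H=G$ in such a round, with $g$ and $\Lambda$ as they are at
the start of the round. At least one frequency of $g$ has projection $\lambda$.
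We distinguish two cases.

The term is \emph{informative} if one of these frequencies lies outside
$\Lambda$. That frequency does not occur in $h$, so it is some $\phi_j$, and we
charge the term to $\phi_j$. Step 5 records an equation that $\phi_j$
satisfies. A frequency is charged at most once per round, and after $d$ charges
it belongs to $\Lambda$ for good. The total number $I$ of informative terms
therefore satisfies $I\le dn$.

Otherwise the term is \emph{closing}. By the choice of $\Delta$, exactly one
frequency $\psi$ of $g$ has projection $\lambda$. If $c$ is its coefficient in
$g$, then $A=c\exp\langle\psi,x\rangle$, and step 4 removes this term from $g$.
Let $J$ be the total number of closing terms.

Within a round, different terms of $H$ affect different frequencies. Each
closing term lowers the number of terms of $g$ by one. Each informative term,
and each term of $H$ in a false round, raises it by at most one. Since $g$
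starts with at most $n$ terms, $J\le n+I+W$. By Lemma~\ref{lem:budget}, the
orders of all nonempty rounds add up to
$$I+J+W\le n+2I+2W\le(2d+1)n+2D=4D-n.$$
In particular there are finitely many nonempty rounds, and the method stops.
One of its $D+1$ empty rounds has $g=0$, again by Lemma~\ref{lem:budget}. From
that round on $h$ does not change, so the output is $f$. The number of samples
is at most
$$3(4D-n)+D+1\le13D.$$
At most $4D$ equations are recorded, so $|\Lambda|\le(4D)^d$. For fixed $d$,
all steps then take a number of operations polynomial in $n$.

\begin{theorem}\label{thm:poly}
For every independent seed, and hence for almost every seed, the following
holds. Given $n$, the method recovers every sum \eqref{sum} with frequencies in
$S$ from at most $13(d+1)n$ samples. For fixed $d$ it takes a number of exact
operations that is polynomial in $n$.
\end{theorem}

The bound $n$ enters only through the stopping rule. If no bound is known and
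that rule is omitted, the same count shows that $h=f$ after at most $13(d+1)m$
samples, and that $h$ never changes afterwards.

\section{Illustration}

The example of \cite[Section 6]{CL} has $d=2$ and four terms, two of which
collide in the first coordinate without cancelling. It is solved there with 19
samples, without prior knowledge of the number of terms. Given $n=4$ and a
bound on the frequencies, the method of Section 3 finds $\nu_1=3$ from $4+3=7$
samples. It finishes with $4+4-3=5$ samples on the tilted line. The total is
$12$, the same as in the absence of collisions.

The smallest case of Lemma~\ref{lem:adm} with two clusters shows the role of
the frequency bound. For $\mu=k=k'=2$ the matrix \eqref{matrix} has determinant
$$u_1u_2\bigl(u_2(w_{21}+w_{22})-u_1(w_{11}+w_{12})\bigr).$$
This can vanish if the $w_{jl}$ are unrestricted. It is nonzero as soon as
$2\epsilon<|u_1-u_2|/(|u_1|+|u_2|)$, so here \eqref{eps} is far smaller than
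necessary.

To follow the method of Section 5, take $n=3$ and
$$f(x_1,x_2)=1+e^{x_1}-e^{x_2}.$$
On the line through the origin with direction $\Delta(1)=(1/2,1/2)$, the last
two terms collide and cancel. The parameters are integers, so no entry of an
independent seed is exceptional and no round is false. The first round uses
$\Delta(1)$ on a shifted line, and finds the exponents $0$ and $1/2$ from 6
samples. The second uses $\Delta(2)=(1/3,2/3)$, and finds $0$, $1/3$ and $2/3$
from 9 samples. Now
$$\Lambda=\{(0,0),\ (-1,1),\ (-2,2),\ (2,-1),\ (1,0),\ (0,1)\}.$$
The projections of these points on $\Delta(3)=(1/4,3/4)$ are the distinct
numbers $0,1/2,1,-1/4,1/4,3/4$. The third round finds $0$, $1/4$ and $3/4$ from
9 samples. All three terms are closing, so $h=f$. Ten empty rounds certify
this, for a total of 34 samples. The slower algorithm of Section 4 needs at
most 10.

\section{Conclusion}

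The count $(d+1)n$ of Cuyt and Lee survives arbitrary collisions, provided
that the frequencies obey a known bound and nothing cancels. With no
assumption at all, the optimal count is $(d+1)n+1$. Under the Nyquist condition
alone the worst-case optimum is one of these two numbers, and we have not
decided which. In that setting, for fixed $d$ and almost every seed,
polynomial-time recovery in exact arithmetic costs at most a factor 13 in
samples. It remains open whether this factor can be brought down to
$1+o(1)$, and whether an explicit seed can be given.

\end{document}
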